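# One Batch Schedule for Every Network: Near-Optimal Distributed Non-Convex Optimization with a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed training systems combine local steps, overlapped communication and workers of unequal speed, often over several tiers of links. We determine, up to logarithmic factors, what any such system can achieve for non-convex objectives with Lipschitz gradient and Hessian, given homogeneous data and unrestricted message sizes. A system is described by an arbitrary graph recording which gradient computations can influence which others. We show that one combinatorial quantity, the capacity of this graph, decides whether an $\varepsilon$-stationary point can be found. The lower bound holds for all randomized algorithms. The upper bound is attained by a single method whose sequence of batch sizes does not depend on the graph. As a consequence, we obtain the optimal time for arbitrary worker speeds and pairwise latencies. We also show that minibatch methods with a bounded number of batch sizes can be slower by a polynomial factor.

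## 1 Introduction

Adding workers makes stochastic gradients cheaper, but their results take time to collect. One device returns a small batch almost immediately. A rack returns a larger batch somewhat later, and a set of data centers returns a very large batch much later.

There are several ways to live with these delays. With **local training**, workers take many steps between synchronizations. With **overlap**, they keep computing while messages travel. With **unequal workloads**, fast workers do more than slow ones. Maziane et al. (2026) analyze LOSCAR-SGD, which combines these ideas with sparse averaging, and leave the optimal time complexity open.

If only the gradient is Lipschitz, the known answer on fixed networks with latencies is discouraging. Minibatch SGD with one batch size, collected from well-chosen workers, is optimal up to logarithms (Tyurin and Richtárik, 2023, 2024). To explain any larger gain one needs more structure. A Lipschitz Hessian is the standard candidate (Yuan and Ma, 2020; Woodworth et al., 2021).

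In this work we settle the problem under that assumption for every communication pattern at once. The answer involves many time scales. A near-optimal method moves along a path using small batches and corrects it with larger and larger ones. Each time the batch size grows by a factor of $256$, it is used half as often. Table 1 places the result.

| Work | Objective | System | Matching bounds, up to logarithms |
|---|---|---|---|
| Maziane et al. (2026) | smooth | unequal speeds, one delay | no |
| Tyurin and Richtárik (2024) | smooth | any fixed network | yes |
| Yuan and Ma (2020); Woodworth et al. (2021) | convex, Lipschitz Hessian | equal workers, global rounds | no |
| **This paper** | Lipschitz Hessian | **any oracle graph** | **yes** |

*Table 1: Representative results for homogeneous data.*

### 1.1 Contributions

- We introduce Nested-Batch SGD (Algorithm 1). It combines any number of accuracy levels, and the errors of the levels add rather than multiply.
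- We define the capacity of an oracle graph. Up to logarithms, capacity $\Delta\sqrt\rho\,\varepsilon^{-3/2}$ is sufficient for our method (Theorem 4.1) and necessary for every randomized algorithm (Theorem 4.2).
- We derive the optimal time for arbitrary speeds and latencies (Corollary 4.3), with closed forms for tiered networks, asynchronous workers and the timing model of LOSCAR-SGD.
- We prove that no bounded number of batch sizes is enough, even with zero latency (Corollary 4.4).

### 1.2 Related work

**Graphs and time complexity.** Oracle graphs were introduced by Woodworth et al. (2018). Collecting batches at a pivot worker is due to Tyurin and Richtárik (2024), and Tyurin (2026) treats bandwidth limits. These works do not exploit a Lipschitz Hessian. Under that assumption we know of no matching bounds for general networks or graphs.

**Sequential methods.** On one worker, Patitucci et al. (2025) obtain $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ gradient evaluations. They use the online-to-non-convex conversion of Cutkosky et al. (2023) with extrapolated hints. We use both ideas.

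**Several accuracy levels.** Taking cheap steps between expensive ones is the idea of gradient sliding (Lan, 2016; Lan and Ouyang, 2021). Nesting a two-level method as a black box loses a constant factor per level, which is polynomial over logarithmically many levels. Our joint analysis of all levels avoids this loss. Nested batch sizes also occur in variance reduction (Zhou et al., 2020), where each sample is evaluated at several points. We use every sample once.

**Lower bounds.** We use the chains and random rotations of Carmon et al. (2020, 2021) and the random hiding of coordinates of Arjevani et al. (2023). Couplings with bounded derivative, and hiding a small remainder behind a rare event, come from Woodworth et al. (2021). Zhou (2026) obtained the deterministic $\varepsilon^{-7/4}$ bound by replacing each chain coordinate with a block; see Zhang et al. (2026) for randomized algorithms. Our new ingredients are blocks that mix links of arbitrary scales, and an argument that extracts batches from any successful run.

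## 2 Problem setup

We seek a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, starting from $x^0=0$. Note that $\varepsilon$ bounds the norm and not its square.

**Assumption 2.1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2 (Stochastic gradients).** A computation at $x$ returns $g(x,\xi)$ for a fresh independent sample $\xi$, where $\mathbb E g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

We do not assume bounded gradients.

**Definition 2.3 (Oracle graph).** An oracle graph $\mathcal G=(V,\prec)$ is a finite set with a strict partial order. Each node is one gradient computation. An algorithm on $\mathcal G$ chooses the query at node $a$ as a measurable function of a shared random seed and the answers at all $a'\prec a$. Its output may depend on the seed and all answers.

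This covers local steps, overlap, gossip, changing speeds and worker failures, provided the pattern does not depend on the samples. For statements about time we use the following model.

**Assumption 2.4 (Network timing model).** Worker $i\in\{1,\dots,n\}$ needs $\tau_i>0$ seconds per gradient. A message of any length from $i$ to $j$ takes $\zeta_{ij}\ge0$ seconds. The latencies are symmetric, obey the triangle inequality and satisfy $\zeta_{ii}=0$. A protocol may compute and send at adaptively chosen times, including while messages are in transit.

Throughout, let
$$
T=\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}},\qquad \mu=\sqrt{\rho\varepsilon},\qquad \kappa=\frac L\mu,\qquad S=\frac{\sigma^2}{\varepsilon^2},\qquad J=\lfloor\log_4\kappa\rfloor .
$$
We assume $\sigma>0$, $T\ge1$ and $\kappa\ge1$. The last two conditions hold for small $\varepsilon$. A **batch of level** $\ell\in\{0,\dots,J\}$ consists of
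$$
b_\ell=\lceil S/256^{\ell}\rceil
$$
samples. Level $0$ is the most accurate. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Nested minibatches with delayed corrections

Each round works near an anchor $x$, where $f$ is close to a quadratic with Hessian $H=\nabla^2f(x)$. Let $\hat g_\ell(\cdot)$ denote the mean of a fresh level-$\ell$ batch, and let $r_\ell=4^\ell\sqrt{\varepsilon/\rho}$. We estimate $Hw$ by
$$
A_\ell(w)=\frac{\|w\|}{2r_\ell}\left[\hat g_\ell\Big(x+r_\ell\frac{w}{\|w\|}\Big)-\hat g_\ell\Big(x-r_\ell\frac{w}{\|w\|}\Big)\right],\qquad A_\ell(0)=0 .
$$
Every call is charged two batches. A round builds a path $z(t)=\int_0^tv$ for $t\in[0,1]$, with piecewise constant velocity $v$. We write $\operatorname{avg}_I$ for the mean over an interval $I$.

---

**Algorithm 1: Nested-Batch SGD**

Set $r=\frac1{64}\sqrt{\varepsilon/\rho}$, $\;m=\lceil\sqrt{J+1}\,\rceil$, $\;h_\ell=2^{-\ell}/m$, $\;\beta_\ell=24\cdot2^\ell\mu/m$ and $K=\lceil128T\rceil$.

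For $k=0,\dots,K-1$:

1. Set $x=x^k$. Let the constant function $y_{-1}$ be the mean of $64$ level-$0$ batches at $x$.
2. Set $z(0)=0$, $p_{-1}\equiv0$ and $c_0=\dots=c_J=0$.
3. Split $[0,1]$ into $m$ equal intervals. Call Sweep$(0,I)$ on each, from left to right.
4. Set $x^{k+1}=x+z(1)$ and $\bar x^k=x+\int_0^1z$.

Return $\hat x=\bar x^k$ for a uniformly random $k$.

**Sweep$(\ell,I)$**, where $I=[s,s+h_\ell]$ has midpoint $\bar s$:

1. On $I$, set $p_\ell(t)=z(s)+(t-s)c_\ell$. Write $p_\ell(t)-p_{\ell-1}(t)=w+(t-\bar s)w'$.
2. Compute $a=A_\ell(w)$ and $a'=A_\ell(w')$. On $I$, set $y_\ell(t)=y_{\ell-1}(t)+a+(t-\bar s)a'$.
3. If $\ell<J$, call Sweep$(\ell+1,\cdot)$ on the left half of $I$ and then on the right half. Let $Z$ be the mean of the two returned vectors. If $\ell=J$, set $Z=0$ and extend $z$ over $I$ with velocity
$$
v=\arg\min_{\|u\|\le r}\Big\{\langle y_J(\bar s),u\rangle+\sum_{j=0}^J\frac{\beta_j}2\|u-c_j\|^2\Big\}.
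$$
4. Compute $a''=A_\ell(\operatorname{avg}_I(z-p_\ell))$ and $e_\ell=a''-Z$.
5. Update $c_\ell\leftarrow\operatorname{avg}_Iv-e_\ell/\beta_\ell$, and return $a+a''$.

---

**Prediction.** Level $\ell$ guesses that the path will continue with velocity $c_\ell$. It estimates the gradient $y_\ell$ along the guessed path $p_\ell$. Noisier levels only measure deviations from this guess, so their errors are proportional to those deviations.

**Correction.** When its interval ends, level $\ell$ measures the effect of the mean deviation itself. It compares the result with the report of the level below and puts the difference into its next guess. As in the merge rule of Maziane et al. (2026), the progress made in the meantime is kept.

**Implementation.** The minimization in step 3 is one projection onto a ball. With running averages the method stores $O(J+1)$ vectors. Each batch needs one broadcast and one sum among the workers that compute it.

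## 4 Theory

A **schedule** is a finite sequence of levels $(\ell_1,\dots,\ell_M)$. Its **weight** is $\sum_i2^{-\ell_i}$. A graph **accommodates** the schedule if it contains node sets
$$
B_1\prec B_2\prec\dots\prec B_M,\qquad |B_i|\ge b_{\ell_i},
$$
where $B\prec B'$ means that every node of $B$ precedes every node of $B'$. The **capacity** $\operatorname{cap}(\mathcal G)$ is the smallest weight of a schedule that $\mathcal G$ does not accommodate. It depends only on $\mathcal G$, $S$ and $J$.

**Theorem 4.1 (Upper bound).** Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$. It can be run on every oracle graph with
$$
\operatorname{cap}(\mathcal G)\ge10^4\,(J+1)^{3/2}\,T .
$$

**Theorem 4.2 (Lower bound).** There is an absolute constant $c\in(0,1)$ with the following property. Suppose that $T\ge1/c$ and
$$
\operatorname{cap}(\mathcal G)\le\frac{c\,T}{\log(|V|+2)} .
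$$
Then, for all sufficiently large $d$ and every randomized algorithm on $\mathcal G$, some instance satisfying Assumptions 2.1 and 2.2 has $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$.

**Interpretation.** Capacity does not depend on $\Delta$. So if any algorithm handles initial gap $\Delta$ on a graph, Algorithm 1 handles a gap smaller by $O((J+1)^{3/2}\log(|V|+2))$ on the same graph, provided $T$ exceeds this factor. Only the assignment of batches to nodes depends on the system.

The number $256=2^8$ comes from three square roots. Averaging $b$ samples gives gradient error $\varepsilon(S/b)^{1/2}$. Finite differences then give Hessian error $\mu(S/b)^{1/4}$. With acceleration, this error has to be corrected $(S/b)^{1/8}$ times per round.

**Time complexity.** Under Assumption 2.4, worker $i$ can send out a point and collect $b$ gradients at it in time
$$
t_i(b)=\min\Big\{t:\ \sum_{j=1}^n\Big\lfloor\frac{(t-2\zeta_{ij})_+}{\tau_j}\Big\rfloor\ge b\Big\}.
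$$
Define
$$
t^\star=\min_{1\le i\le n}\ \max_{0\le\ell\le J}\ 2^\ell\,t_i(b_\ell),\qquad \Lambda=\log\big(2nT(S+\sqrt\kappa)\big).
$$

**Corollary 4.3 (Time complexity; proof in Appendix A.7).** Algorithm 1 can be run in time $10^4(J+1)^{3/2}\,Tt^\star$. If $T\ge C(J+1)\Lambda$, every protocol that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ in all dimensions needs a time budget of
$$
\Omega\Big(\frac{T\,t^\star}{(J+1)\Lambda}\Big).
$$

The optimal time is therefore $\tilde\Theta(Tt^\star)$. Our implementation finishes each batch before starting the next. Overlap can thus improve on it by at most logarithmic factors in the worst case. The next three formulas are derived in Appendix A.8.

**Special case: tiered networks.** Let all workers have step time $\tau$ and form nested groups of sizes $1=n_0<n_1<\dots<n_Q=n$. Suppose the latency is $\zeta_k$ when the smallest common group has size $n_k$, where $\tau\le\zeta_1\le\dots\le\zeta_Q$. Then
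$$
t^\star\asymp\tau\sqrt\kappa+\frac{\tau S}n+\max_{1\le k\le Q}\min\Big\{\frac{\tau S}{n_{k-1}},\ \ \zeta_k^{7/8}\Big(\frac{\tau S}{n_{k-1}}\Big)^{1/8},\ \ \zeta_k\sqrt\kappa\Big\}.\tag{1}
$$
The cost of each tier is reduced by the computing power available below it.

**Special case: asynchronous workers.** Take zero latency, $n\ge b_0$ and $\tau_i=i^\alpha$ for a fixed $\alpha\in(0,1)$. Then
$$
t^\star\asymp\sqrt\kappa+S^\alpha\big(1+\kappa^{1/2-4\alpha}\big),\tag{2}
$$
with a transition at $\alpha=1/8$.

**Special case: the timing model of LOSCAR-SGD.** Take one common latency $\zeta$ with $\tau_1\le\dots\le\tau_n\le\zeta$, and let $\tau_H$ be the harmonic mean of the $\tau_i$. Then
$$
t^\star\asymp\tau_1\sqrt\kappa+\frac{\tau_HS}n+\min\big\{\tau_1S,\ \ \zeta^{7/8}(\tau_1S)^{1/8},\ \ \zeta\sqrt\kappa\big\}.\tag{3}
$$
The outer entries of the minimum correspond to using one worker and to synchronizing at every step. The middle entry can be polynomially smaller than both.

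**Many scales are necessary.** A *$k$-size minibatch method* processes a predetermined sequence of batches, one after another, with at most $k$ distinct sizes. The queries of a batch may depend arbitrarily on earlier batches, but not on the batch itself.

**Corollary 4.4 (Proof in Appendix A.9).** Let $\kappa=4^J$, $S=\kappa^4$, $n\ge S$ and $\tau_i=i^{1/8}$, with zero latency. Let $T\ge C\log(2T\kappa)$ and $1\le k\le J$. Algorithm 1 takes time $\tilde O(T\kappa^{1/2})$. Every $k$-size minibatch method with the same guarantee takes time
$$
\Omega\Big(\frac{T\,\kappa^{1/2+1/(4k)}}{\log(2T\kappa)}\Big).
$$

The relation $S\asymp\kappa^4$ is the one that holds as $\varepsilon\to0$ with $L$, $\rho$ and $\sigma$ fixed.

## 5 Conclusion

For non-convex objectives with a Lipschitz Hessian, the power of a distributed system is determined, up to logarithms, by the sequences of batches that it can compute. One nested schedule is near-optimal on all systems.

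The result has limits. It assumes homogeneous data and known problem constants, and it does not charge for message length. On a general graph, assigning batches to nodes uses knowledge of the graph. The lower bound needs high dimension and noise that depends on the query point. Removing the logarithms and including bandwidth are natural next questions.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.*, 2020 and 2021.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.
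- Y. Maziane, A. Mahran, A. Maranjyan, P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.
- F. Patitucci, R. Jiang, A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv:2510.03167, 2025.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.
- B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
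- H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.
- H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.

## A Proofs

In A.1–A.3 we fix one round and condition on its anchor. We regard $v$, $z$, $p_\ell$, $y_\ell$, $c_\ell$ and $e_\ell$ as functions on $[0,1]$. On each level-$\ell$ interval, $c_\ell$ is the value held before the update in step 5.

We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2([0,1];\mathbb R^d)$. The orthogonal projection $\Pi_\ell$ averages over level-$\ell$ intervals. With $\delta_\ell=4^\ell\mu$, we have
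$$
\|H\|\le\delta_{J+1},\qquad \beta_\ell=6\delta_{\ell+1}h_\ell,\qquad \beta_{\ell+1}=2\beta_\ell .
$$

### A.1 Exact decomposition of the error

For $0\le\ell\le J$, define
$$
\eta_\ell=H(p_\ell-p_{\ell-1})-(y_\ell-y_{\ell-1}),\qquad
\theta_\ell=H\,\Pi_\ell(z-p_\ell)-a'',\qquad
\omega_\ell=\eta_\ell+\theta_\ell ,
$$
where $a''$ belongs to the current level-$\ell$ interval. These are the errors of steps 2 and 4 of Sweep, and their sum. Also set $\omega_{J+1}=H(z-p_J)$.

**Lemma A.1.** We have $e_\ell=\Pi_\ell\omega_{\ell+1}-\theta_\ell$ and
$$
y_{-1}+Hz=y_J+\omega_0+\sum_{\ell=0}^J\big[e_\ell+(1-\Pi_\ell)\omega_{\ell+1}\big].\tag{4}
$$

*Proof.* Since $a=\Pi_\ell(y_\ell-y_{\ell-1})$, a level-$\ell$ sweep returns
$$
a+a''=\Pi_\ell\big[H(z-p_{\ell-1})-\omega_\ell\big].
$$
Applying this at level $\ell+1$ and averaging over the two halves gives $Z=\Pi_\ell[H(z-p_\ell)-\omega_{\ell+1}]$. This also holds for $\ell=J$, where both sides vanish. Subtracting it from $a''=H\Pi_\ell(z-p_\ell)-\theta_\ell$ proves the first claim.

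Telescoping the definition of $\eta_\ell$ gives
$$
y_{-1}+Hz-y_J=\sum_{\ell=0}^J\eta_\ell+\omega_{J+1}=\omega_0+\sum_{\ell=0}^J(\omega_{\ell+1}-\theta_\ell).
$$
Substituting the first claim yields (4). ∎

Apart from $\omega_0$, every error is thus either a known vector $e_\ell$ or has mean zero on the intervals of the next coarser level.

### A.2 Within-round error bounds

Let $E_\ell=\mathbb E\|v-c_\ell\|_2^2$ and $X_\ell=h_\ell^2E_\ell$ for $0\le\ell\le J$. Put $X_{-1}=r^2$ and $E_{J+1}=X_{J+1}=0$.

**Lemma A.2.** These quantities are finite, and
$$
\mathbb E\|\theta_\ell\|_2^2\le\tfrac12\delta_\ell^2X_\ell\quad(0\le\ell\le J),\qquad
\mathbb E\|\omega_\ell\|_2^2\le\delta_\ell^2(3X_\ell+2X_{\ell-1})\quad(0\le\ell\le J+1).
$$

*Proof.* Condition on the history before a call $A_\ell(w)$. Each of the two Taylor remainders has norm at most $\rho r_\ell^2/2$. So the bias is at most $\rho r_\ell\|w\|/2=\delta_\ell\|w\|/2$. The variance is at most $\sigma^2\|w\|^2/(2b_\ell r_\ell^2)\le\delta_\ell^2\|w\|^2/2$. Hence
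$$
\mathbb E\big[\|A_\ell(w)-Hw\|^2\mid\text{history}\big]\le\delta_\ell^2\|w\|^2.\tag{5}
$$
By induction over the calls, all variables have finite second moments.

On a level-$\ell$ interval $I$ starting at $s$, we have $z(t)-p_\ell(t)=\int_s^t(v-c_\ell)$. Cauchy–Schwarz gives $\|z(t)-p_\ell(t)\|^2\le(t-s)\int_I\|v-c_\ell\|^2$. Integrating,
$$
\mathbb E\|z-p_\ell\|_2^2\le X_\ell/2.\tag{6}
$$
This also holds for $\ell=-1$, because $\|z(t)\|\le rt$. The bound on $\theta_\ell$ follows from (5) and (6).

The functions $1$ and $t-\bar s$ are orthogonal on $I$. Applying (5) to both calls in step 2 therefore gives
$$
\mathbb E\|\eta_\ell\|_2^2\le\delta_\ell^2\,\mathbb E\|p_\ell-p_{\ell-1}\|_2^2\le\delta_\ell^2(X_\ell+X_{\ell-1}).
$$
For $\ell\le J$, use $\|\omega_\ell\|_2^2\le2\|\eta_\ell\|_2^2+2\|\theta_\ell\|_2^2$. For $\ell=J+1$, use (6) and $\|H\|\le\delta_{J+1}$. ∎

### A.3 One-round inequality

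**Lemma A.3.** Let $\mathcal R=\max_{\|u\|\le r}(y_{-1}+Hz,\ v-u)$, where $u$ ranges over constant vectors. Then $\mathbb E\mathcal R\le15\mu r^2$.

*Proof.* Fix a realization and a vector $u$ with $\|u\|\le r$.

*Step 1: the known errors.* The optimality condition for $v$ gives
$$
(y_J,v-u)\le-\sum_{\ell=0}^J\beta_\ell\,(v-c_\ell,v-u).\tag{7}
$$
Consider one level-$\ell$ interval $I$ and drop the index $\ell$. Let $\bar v=\operatorname{avg}_Iv$, and let $c^+=\bar v-e/\beta$ be the next value of $c$. Expanding squares,
$$
\langle e,\bar v-u\rangle=\frac\beta2\big(\|\bar v-u\|^2-\|c^+-u\|^2\big)+\frac{\|e\|^2}{2\beta},
$$
$$
-\beta\operatorname{avg}_I\langle v-c,v-u\rangle=\frac\beta2\big(\|c-u\|^2-\operatorname{avg}_I\|v-c\|^2-\operatorname{avg}_I\|v-u\|^2\big).
$$
Add these identities and use $\|\bar v-u\|^2\le\operatorname{avg}_I\|v-u\|^2$. Then multiply by $h_\ell$ and sum over $I$. The terms $\|c-u\|^2$ telescope from $c=0$, so
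$$
\big(e_\ell-\beta_\ell(v-c_\ell),\ v-u\big)\le\frac{\beta_\ell h_\ell r^2}2+\frac{\|e_\ell\|_2^2}{2\beta_\ell}-\frac{\beta_\ell}2\|v-c_\ell\|_2^2.\tag{8}
$$

*Step 2: the mean-zero errors.* Both $u$ and $c_\ell$ are constant on level-$\ell$ intervals. Hence
$$
\big((1-\Pi_\ell)\omega_{\ell+1},v-u\big)=\big((1-\Pi_\ell)\omega_{\ell+1},v-c_\ell\big)\le\frac{\|(1-\Pi_\ell)\omega_{\ell+1}\|_2^2}{\beta_\ell}+\frac{\beta_\ell}4\|v-c_\ell\|_2^2.\tag{9}
$$
Lemma A.1 gives $\frac12\|e_\ell\|_2^2\le\|\Pi_\ell\omega_{\ell+1}\|_2^2+\|\theta_\ell\|_2^2$. Inserting (7)–(9) into (4) gives a bound that does not depend on $u$:
$$
\mathcal R\le2r\|\omega_0\|_2+\sum_{\ell=0}^J\Big[\frac{\beta_\ell h_\ell r^2}2+\frac{\|\omega_{\ell+1}\|_2^2+\|\theta_\ell\|_2^2}{\beta_\ell}-\frac{\beta_\ell}4\|v-c_\ell\|_2^2\Big].\tag{10}
$$

*Step 3: expectations.* By Lemma A.2,
$$
\frac{\mathbb E\|\omega_{\ell+1}\|_2^2+\mathbb E\|\theta_\ell\|_2^2}{\beta_\ell}\le\frac{3\delta_{\ell+1}^2h_\ell^2}{\beta_\ell}\Big(E_\ell+\frac{E_{\ell+1}}4\Big)=\frac{\beta_\ell E_\ell}{12}+\frac{\beta_{\ell+1}E_{\ell+1}}{96}.
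$$
These terms sum to at most $\frac18\sum_\ell\beta_\ell E_\ell$. Next, since $h_0\le1$ and $\beta_0=24\mu h_0$,
$$
2r\,\mathbb E\|\omega_0\|_2\le\mu r^2+\frac{\mathbb E\|\omega_0\|_2^2}{\mu}\le3\mu r^2+3\mu h_0^2E_0\le3\mu r^2+\frac{\beta_0E_0}8 .
$$
The negative terms in (10) therefore absorb every $E_\ell$. Finally, $\sum_\ell\beta_\ell h_\ell/2=12\mu(J+1)/m^2\le12\mu$. ∎

### A.4 Proof of Theorem 4.1

Let $\bar z=\int_0^1z$. Since $z'=v$ and $H$ is symmetric,
$$
\mathcal R=\langle y_{-1},z(1)\rangle+\tfrac12\langle Hz(1),z(1)\rangle+r\|y_{-1}+H\bar z\| .
$$
Both $z(1)$ and $\bar z$ have norm at most $r$. Taylor's theorem for $f$ and for $\nabla f$ gives
$$
f(x^{k+1})-f(x^k)+r\|\nabla f(\bar x^k)\|\le\mathcal R+2r\|y_{-1}-\nabla f(x^k)\|+\rho r^3 .
$$
The vector $y_{-1}$ averages at least $64S$ samples, so its expected error is at most $\varepsilon/8$. By Lemma A.3, the right side has expectation at most $r\varepsilon\big(\frac{15}{64}+\frac14+\frac1{4096}\big)\le r\varepsilon/2$. Summing over $k$,
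$$
\mathbb E\|\nabla f(\hat x)\|\le\frac\Delta{rK}+\frac\varepsilon2=\frac{64T\varepsilon}K+\frac\varepsilon2\le\varepsilon .
$$

The sequence of batch levels is deterministic. A round has $m2^\ell$ sweeps of level $\ell$, each using six batches. The schedule therefore has weight
$$
K\big(64+6m(J+1)\big)\le129T\cdot76(J+1)^{3/2}<10^4(J+1)^{3/2}T.\tag{11}
$$
So $\mathcal G$ accommodates it. By transitivity, each node of $B_i$ sees all answers in $B_1,\dots,B_{i-1}$ and can compute the $i$-th query point. ∎

### A.5 A chain with links of many scales

The notation of A.5 and A.6 is independent of that used for Algorithm 1.

Take weights $w_1,\dots,w_N\in\{1,\frac12,\dots,2^{-J}\}$ with $w_1=w_N=1$, and let $W=\sum_kw_k$. Scan the indices from left to right and close a **block** as soon as its weight reaches $1$. This partitions the indices into $Q\le W$ blocks with weights $W_1,\dots,W_Q\in[1,2)$. The last index of a block is a **junction**.

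Put $M_k=1$ at junctions and $M_k=\max\{w_k,w_{k+1}\}$ elsewhere. Within a block, the non-junction values $M_k$ sum to at most $4$. For $z\in\mathbb R^N$, define
$$
y_0=1,\qquad y_k=z_k/\sqrt{M_k},\qquad s_k=(y_{k-1}-y_k)/w_k .
$$

Let $\gamma=1/12$ and fix two smooth functions.

- The function $\phi$ is odd, nondecreasing and $1$-Lipschitz. It is the identity on $[-1,1]$ and is constant on $[2,\infty)$. Let $\Phi(s)=\int_0^s\phi$.
- The function $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,-\gamma]\cup[\gamma,1]$. It vanishes at $0$ and on $[2,\infty)$.

Define
$$
F(z)=\sum_{k=1}^Nw_k^{-6}\,\Phi\big(w_k^{7/2}s_k\big)-\sum_{k\text{ junction}}\int_0^{y_k}\chi .
$$
We call the $k$-th term of the first sum **link** $k$.

**Lemma A.4.** The following hold.

1. $F(0)-\inf F\le3W$.
2. $\nabla F$ is bounded, $\|\nabla^2F\|\le C4^J$ and $\|\nabla^3F\|\le C$.
3. If $j<N$ and $z_k=0$ for all $k>j$, then $\partial_kF(z)=0$ for $k>j+1$, and $|\partial_{j+1}F(z)|\le2w_{j+1}^{-4}$.
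4. $\langle\nabla F(z),z\rangle\ge-2-2W$.
5. If $z_N<\gamma$, then $\|\nabla F(z)\|>1/60$.

*Proof.* Part 1 follows from $F(0)=\frac12$ and $F\ge-2Q$.

Both variables of link $k$ have $M\ge w_k$. So $w_k^{7/2}s_k$ is affine in $(z_{k-1},z_k)$, with coefficients at most $w_k^2$ in absolute value. The $i$-th derivative of the link thus has norm at most $Cw_k^{2i-6}$ for $i=1,2,3$. The odd links involve disjoint coordinates, as do the even links and the junction terms. This proves part 2.

Put $\psi_k=w_k^{-7/2}\phi(w_k^{7/2}s_k)$ and $\psi_{N+1}=0$. Then
$$
\sqrt{M_k}\,\partial_kF=\psi_{k+1}-\psi_k-\chi(y_k)\,\mathbf 1\{k\text{ is a junction}\}.\tag{12}
$$
Part 3 follows from (12), $\chi(0)=0$ and $|\phi|\le2$. Summation by parts gives
$$
\langle\nabla F(z),z\rangle=\sum_kw_k\psi_ks_k-\psi_1-\sum_{k\text{ junction}}\chi(y_k)y_k\ge0-2-2Q,
$$
which proves part 4.

For part 5, suppose that $z_N<\gamma$ and $\|\nabla F(z)\|\le\gamma/5$. Let $Y_0=1$, and let $Y_j$ be the value of $y$ at the $j$-th junction. Put $D_j=(Y_{j-1}-Y_j)/W_j$ and $D_{Q+1}=0$. Thus $D_j$ is a weighted mean of the $s_k$ in block $j$.

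By (12) and Cauchy–Schwarz, any two $\psi_k$ in one block differ by at most $2\gamma/5$. Also $\min\{s_k,1\}\le\psi_k\le\max\{s_k,-1\}$. Some $s_k$ in block $j$ is at least $D_j$, and some is at most $D_j$. So every $k$ in that block satisfies
$$
\min\{D_j,1\}-2\gamma/5\le\psi_k\le\max\{D_j,-1\}+2\gamma/5 .
$$
Applying (12) at the $j$-th junction now gives
$$
\max\{D_{j+1},-1\}\ge\min\{D_j,1\}+\chi(Y_j)-\gamma,\qquad 1\le j\le Q.\tag{13}
$$

We claim that all $Y_j>-\gamma$. Otherwise a minimizing index has $j\ge1$, $D_j\ge0\ge D_{j+1}$ and $\chi(Y_j)=1$. This contradicts (13).

Let $j$ be the last index with $Y_j\ge\gamma$. We have $j<Q$, because $Y_Q=z_N$. All later values lie in $(-\gamma,\gamma)$, so $D_{j+2}\le2\gamma$. Then (13) at $j+1$ gives $D_{j+1}\le3\gamma$, and hence $Y_j\le7\gamma<1$. Therefore $j\ge1$ and $\chi(Y_j)=1$.

Now (13) at $j$ gives $D_j\le4\gamma-1<0$. Hence $Y_{j-1}\le11\gamma-1=-\gamma$, which contradicts the claim. ∎

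### A.6 Proof of Theorem 4.2

Let $C_0=8\cdot10^6$, and let $q$ be the least positive integer with $|V|^2C_0^q/q!\le1/8$. Then $q\le C\log(|V|+2)$.

Take a schedule $(\ell_1,\dots,\ell_M)$ of weight $\operatorname{cap}(\mathcal G)$ that $\mathcal G$ does not accommodate. Form the chain that starts with a link of weight $1$, continues with $q$ links of weight $2^{-\ell_i}$ for each $i$ in order, and ends with a link of weight $1$. By the hypotheses, its total weight is
$$
W=q\operatorname{cap}(\mathcal G)+2\le CcT .
$$

**Step 1: the objective.** Let $U\in\mathbb R^{d\times N}$ have uniformly random orthonormal columns $u_1,\dots,u_N$. Set
$$
\pi(x)=\frac x{\sqrt{1+\|x\|^2/R^2}},\qquad F_U(x)=F(U^\top\pi(x))+\frac{\|x\|^2}{800R}.
$$
We have $\|\pi\|\le R$, $\|D\pi\|\le1$, $\|D^2\pi\|\le C/R$ and $\|D^3\pi\|\le C/R^2$. Choose $R\ge2000(2+2W)$ large enough, depending only on $F$. The chain rule and Lemma A.4 then give
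$$
\|\nabla^2F_U\|\le C_14^J,\qquad\|\nabla^3F_U\|\le C_1,\qquad F_U(0)-\inf F_U\le3W,
$$
with an absolute constant $C_1\ge1$. We claim that
$$
\langle u_N,\pi(x)\rangle<\gamma\quad\Longrightarrow\quad\|\nabla F_U(x)\|\ge1/500.\tag{14}
$$

If $\|x\|\le R$, then $D\pi(x)\succeq2^{-3/2}I$. Part 5 of Lemma A.4 gives $\|\nabla F_U(x)\|\ge2^{-3/2}/60-1/400\ge1/500$.

If $\|x\|>R$, use $D\pi(x)x=\pi(x)/(1+\|x\|^2/R^2)$ and part 4. They give
$$
\|\nabla F_U(x)\|\ge\frac{\langle\nabla F_U(x),x\rangle}{\|x\|}\ge\frac1{400}-\frac{2+2W}R\ge\frac1{500}.
$$

Now let $\lambda=1000C_1\sqrt{\varepsilon/\rho}$ and $f(x)=1000\varepsilon\lambda\,F_U(x/\lambda)$. Its gradient is Lipschitz with constant $4^J\mu\le L$, and its Hessian is $\rho$-Lipschitz. Its initial gap is at most $3000\varepsilon\lambda W\le CW\Delta/T$, which is at most $\Delta$ for small $c$.

By rescaling, it suffices to construct an oracle for $F_U$ with variance at most $S/10^6$ such that the output satisfies the premise of (14) with probability at least $5/8$. Indeed, some fixed $U$ then has $\mathbb E\|\nabla f(\hat x)\|\ge\frac58\cdot2\varepsilon>\varepsilon$.

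**Step 2: the oracle.** A sample is a pair $(\xi,\xi')$ of independent uniform variables on $[0,1]$. Set
$$
p_k=\min\{1,\ C_0w_k^{-8}/S\},\qquad p'=\frac1{8(|V|+1)},
$$
and fix a small $\alpha\in(0,\gamma)$.

Given $x$, let $z=U^\top\pi(x)$. Let $j$ be the last index with $|z_j|>\alpha$, or $0$ if there is none. Let $z'$ be $z$ with all coordinates after $j$ set to zero. The oracle returns $D\pi(x)U\Gamma+x/(400R)$, where
$$
\Gamma=\sum_{k\le j}\partial_kF(z')\,\mathbf e_k+\frac{\mathbf 1\{\xi\le p_{j+1}\}}{p_{j+1}}\,\partial_{j+1}F(z')\,\mathbf e_{j+1}+\frac{\mathbf 1\{\xi'\le p'\}}{p'}\big(\nabla F(z)-\nabla F(z')\big).
$$
Here $\mathbf e_k$ are the standard basis vectors, and the middle term is omitted if $j=N$.

Part 3 of Lemma A.4 shows that $\mathbb E\Gamma=\nabla F(z)$. The middle term has variance at most $4w_{j+1}^{-8}(1-p_{j+1})/p_{j+1}\le S/(2\cdot10^6)$. The last term is independent of it and has variance at most $C16^JN\alpha^2/p'$. For small $\alpha$, the total is at most $S/10^6$.

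**Step 3: progress through the chain yields batches.** Define the rank $k(a)$ of a node recursively by
$$
k^-(a)=\max_{a'\prec a}k(a'),\qquad k(a)=k^-(a)+\mathbf 1\{k^-(a)<N,\ \xi_a\le p_{k^-(a)+1}\},
$$
where an empty maximum is $0$. Ranks depend only on the samples. We show that all ranks are below $N$ with probability at least $7/8$.

Suppose some node has rank $N$. Tracing back the increases gives nodes $a_1\prec\dots\prec a_N$ with $\xi_{a_k}\le p_k$. For schedule entry $i$, let $a$ and $a'$ be the first and last of the $q$ corresponding nodes. Define the order interval
$$
B_i=\{a'':a\preceq a''\preceq a'\}.
$$
By transitivity, $B_1\prec\dots\prec B_M$. The schedule is not accommodated, so some $i$ has $|B_i|<b_{\ell_i}$, and hence $|B_i|<S/256^{\ell_i}$. This set contains $q$ nodes with
$$
\xi\le C_0\,256^{\ell_i}/S\le C_0/|B_i| .
$$
For a fixed set $B$, this event has probability at most $\binom{|B|}q(C_0/|B|)^q\le C_0^q/q!$. There are at most $|V|^2$ order intervals, so the union bound gives $1/8$.

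**Step 4: arbitrary algorithms respect ranks.** Fix the seed and samples for which all ranks are below $N$. Consider a surrogate run of the algorithm. At node $a$, the surrogate oracle first sets the coordinates of $z$ after $k^-(a)$ to zero. It then applies the rule of Step 2 without the last term of $\Gamma$.

In this run $j\le k^-(a)$. The direction $u_{k^-(a)+1}$ enters the answer only if $k(a)=k^-(a)+1$. By induction along $\prec$, the query at $a$ is a function of $u_1,\dots,u_{k^-(a)}$, and its answer is a function of $u_1,\dots,u_{k(a)}$. The output is a function of $u_1,\dots,u_{N-1}$.

Given $u_1,\dots,u_i$, each later column is uniform on the unit sphere of their orthogonal complement. If $x$ is a function of $u_1,\dots,u_i$ and $k>i$, Chebyshev's inequality gives
$$
\mathbb P\big(|\langle u_k,\pi(x)\rangle|>\alpha\big)\le\frac{R^2}{\alpha^2(d-N)} .
$$
Take $d\ge N+8N(|V|+1)R^2/\alpha^2$. With probability at least $7/8$, every surrogate query $x_a$ satisfies $|\langle u_k,\pi(x_a)\rangle|\le\alpha$ for all $k>k^-(a)$, and the surrogate output satisfies the same bound for $k=N$.

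Also, $\xi'_a>p'$ for all $a$ with probability at least $7/8$. When both events occur, induction along $\prec$ shows that the true run equals the surrogate run. Together with Step 3, the output satisfies the premise of (14) with probability at least $5/8$. ∎

### A.7 Proof of Corollary 4.3

**Upper bound.** Run Algorithm 1 at a worker $i$ attaining $t^\star$. A level-$\ell$ batch takes time $t_i(b_\ell)\le2^{-\ell}t^\star$. Now apply (11).

**From protocols to graphs.** The nodes of $\mathcal G_t$ are the slots $[(k-1)\tau_i,k\tau_i]\subseteq[0,t]$ of all workers. A slot of worker $i$ precedes a slot of worker $j$ if it ends at least $\zeta_{ij}$ seconds before the latter starts. This is a strict partial order by the triangle inequality.

Every protocol with time budget $t/2$ is an algorithm on $\mathcal G_t$. To see this, assign a computation started by worker $i$ at time $s$ to the slot starting at $\tau_i\lceil2s/\tau_i\rceil$. This slot lies in $[2s,2(s+\tau_i)]$, and distinct completed computations receive distinct slots.

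The query in a slot of worker $j$ starting at time $s'$ is determined by that worker's history up to time $s'/2$. This history depends only on the seed and on computations completed at each worker $i$ by time $s'/2-\zeta_{ij}$. Those computations occupy preceding slots. Unused slots query the origin.

**The capacity of $\mathcal G_t$.** Take a complete binary tree of depth $J$. List its vertices in preorder, listing each leaf twice, and give each entry the level equal to its depth. This schedule has weight $J+2$. We claim that any batches accommodating it span at least $t^\star/3$ seconds.

For a vertex $\nu$, let $\theta(\nu)$ be the length of the shortest time interval containing the batches of its subtree. Call a vertex of depth $\ell$ *slow* if $\theta(\nu)\ge2^{-\ell}t^\star/3$.

Fix a leaf and a slot in its second batch, say on worker $i$. Choose $\ell$ with $2^\ell t_i(b_\ell)\ge t^\star$. Let $\nu$ be the ancestor of the leaf at depth $\ell$, possibly the leaf itself.

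Every slot in the first batch of $\nu$ precedes the chosen slot. It therefore belongs to a worker $j$ with $\zeta_{ij}\le\theta(\nu)$. Each such worker supplies at most $\lfloor\theta(\nu)/\tau_j\rfloor$ slots. The batch has at least $b_\ell$ slots, so $t_i(b_\ell)\le3\theta(\nu)$. Hence $\nu$ is slow.

The topmost slow vertices thus partition the leaves, and their values $2^{-\ell}$ sum to $1$. Their subtrees occupy disjoint consecutive parts of the schedule, so their time intervals have disjoint interiors. This proves the claim.

It follows that, for $t=Pt^\star/4$ and an integer $P\ge1$, the graph $\mathcal G_t$ does not accommodate $P$ consecutive copies of the schedule. So $\operatorname{cap}(\mathcal G_t)\le P(J+2)$.

Take $P=\lfloor cT/(2(J+2)\Lambda)\rfloor$, which lies in $[1,T]$. Using only the fastest worker shows that $t^\star\le(S+\sqrt\kappa)\min_i\tau_i$. Hence $|V|\le nT(S+\sqrt\kappa)$ and $\log(|V|+2)\le2\Lambda$. By Theorem 4.2, the time budget $Pt^\star/8$ is insufficient. ∎

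### A.8 The special cases

Up to constants, we may replace $2^\ell$ by a real number $u\in[1,\sqrt\kappa]$ and $b_\ell$ by $1+S/u^8$. For $A,\zeta>0$,
$$
\max_{1\le u\le\sqrt\kappa}\min\{\zeta u,\ A/u^7\}=\min\{A,\ \zeta^{7/8}A^{1/8},\ \zeta\sqrt\kappa\}.\tag{15}
$$

For (1), put $\zeta_0=\tau$. Considering the highest tier that contributes to a batch gives $t_i(b)\asymp\min_k\max\{\zeta_k,\tau b/n_k\}$. The first argument is nondecreasing in $k$ and the second is decreasing. So this minimum equals
$$
\max\Big\{\tau,\ \frac{\tau b}n,\ \max_{k\ge1}\min\Big\{\zeta_k,\frac{\tau b}{n_{k-1}}\Big\}\Big\}.
$$
Now apply (15).

For (2), the first $b\le n$ workers each finish a gradient by time $b^\alpha$. Conversely, $\sum_i\lfloor t/i^\alpha\rfloor\le t^{1/\alpha}/(1-\alpha)$. So $t_i(b)\asymp b^\alpha$, and it remains to maximize $u+S^\alpha u^{1-8\alpha}$.

For (3), the pivot either works alone or pays the latency. Hence
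$$
t_1(b)\asymp\min\{\tau_1b,\ \zeta+\tau_Hb/n\}\asymp\tau_Hb/n+\min\{\tau_1b,\zeta\},
$$
where we used $\tau_H/n\le\tau_1$. The same lower bound holds for every pivot. Apply (15) again. ∎

### A.9 Proof of Corollary 4.4

We have $t_i(b_\ell)\le b_\ell^{1/8}=2^{J-\ell}$. So $t^\star\le\sqrt\kappa$, which gives the upper bound.

Consider a $k$-size method with total time $t$. We may assume $t\le T\kappa$. By A.8, a batch of size $s$ takes at least $s^{1/8}/2$ seconds. The batch sizes therefore satisfy $\sum s^{1/8}\le2t$. The graph of the method is a sequence of layers of incomparable nodes, one layer per batch, and $|V|\le(2t)^8$.

Put $\Theta=2^{(J-k)/(2k)}\ge1$. For each size $s$, at most $J/k$ of the numbers $2^0,\dots,2^J$ lie strictly between $s^{1/8}/\Theta$ and $\Theta s^{1/8}$. So there is $u=2^{J-\ell}$ such that every layer is either *large*, with $s^{1/8}\ge\Theta u$, or *small*, with $s^{1/8}\le u/\Theta$.

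Suppose $B_1\prec\dots\prec B_M$ all have size at least $b_\ell=u^8$. No layer meets two of these sets. There are at most $2t/(\Theta u)$ large layers, and the small layers contain at most $2t(u/\Theta)^7$ nodes in total. Hence $M\le4t/(\Theta u)$, and
$$
\operatorname{cap}(\mathcal G)\le2^{-\ell}\Big(\frac{4t}{\Theta u}+1\Big)\le\frac{4t}{\Theta\,2^J}+1 .
$$
Theorem 4.2 now forces $t=\Omega\big(\Theta\,2^JT/\log(2T\kappa)\big)$. Finally, $\Theta\,2^J=\kappa^{1/2+1/(4k)}/\sqrt2$. ∎
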